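\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Robust risk aggregation without an upper growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the largest expected loss over all joint distributions that have prescribed marginals and lie near a reference measure in a transportation distance. The duality theorem of Eckstein, Kupper and Pohl for this problem requires the loss to be dominated by a sum of integrable functions of the individual risks.

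Heavy-tailed risks and infinite portfolios can violate this requirement although the worst case is finite. We show that the known dual may then give the wrong value, already for a Lipschitz loss and two independent Pareto risks.

There are two main results. First, the upper growth condition can be removed altogether, and the dual is attained, if the multipliers enter through their increments and are not required to be integrable. For Wasserstein and separable costs the loss may be Borel, and countably many marginals are allowed under a condition on the far coordinates. For arbitrary continuous costs a correction term appears, which cannot be avoided. Second, we compute the exact value of the known dual. For nonnegative losses and symmetric separable costs it errs by at most a doubling of the transport budget. The factor two is optimal, and for the $\ell^1$ cost we characterize the marginals for which an error can occur.
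\end{abstract}

\section{Introduction}
\subsection{Motivation}

A firm usually knows its individual risks much better than the dependence between them. Gao and Kleywegt (2017) and Eckstein, Kupper and Pohl (2020), henceforth EKP, therefore fix the marginals and let the joint distribution vary in a transport neighborhood of a reference model. Duality turns the resulting worst-case problem into a minimization over one scalar and one function per risk.

The duality of EKP covers losses that are dominated by a sum of integrable functions of the single risks. Such a loss has finite expectation under \emph{every} dependence structure. This leaves out the cases in which the reference model matters most. Take two risks with infinite mean, as they occur in models of operational losses (Ne\v{s}lehov\'a, Embrechts and Chavez-Demoulin, 2006), and a contract that pays the smaller of the two. Its expected payment can be finite near independence and infinite under comonotonicity. The same happens for the number of double defaults in an infinite credit portfolio. This leads to our question:
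\begin{center}
What is the dual problem when it is the neighborhood of the reference model,\\ rather than the marginals, that keeps the aggregated risk finite?
\end{center}

\subsection{Overview}

Let $\bmu$ be a probability measure on $X=X_1\times\dots\times X_d$ with marginals $\bmu_i$. Let $\Pi$ be the set of all probability measures with these marginals, and let $d_c$ be the optimal transport cost for a cost function $c$. We consider
\[
V(\rho):=\sup\Big\{\int f\,d\mu:\ \mu\in\Pi,\ d_c(\bmu,\mu)\le\rho\Big\},
\]
as well as the version in which $d_c(\bmu,\mu)$ is penalized. Theorem~1 of EKP identifies $V(\rho)$ with
\begin{equation}\label{eq:old}
\inf_{\lambda\ge0,\,h_i}\Big\{\lambda\rho+\sum_i\int h_i\,d\bmu_i+\int\sup_y\Big[f(y)-\sum_ih_i(y_i)-\lambda c(x,y)\Big]\bmu(dx)\Big\}.
\end{equation}
There, $c$ is continuous, $f$ is upper semicontinuous, and $|f(y)|\le C\sum_i\kappa_i(y_i)$ for continuous $\bmu_i$-integrable functions $\kappa_i\ge1$. The $h_i$ are continuous with $h_i/\kappa_i$ bounded, and either the spaces are Euclidean or $\sum_i\kappa_i$ has compact sublevel sets.

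Our Theorem~\ref{thm:main} removes the upper bound on $f$. For example, let $c(x,y)=\|x-y\|^p$ for a norm on $\R^d$. Then for \emph{every} reference measure, \emph{every} Borel function $f\ge0$ and every $\rho>0$,
\begin{equation}\label{eq:new}
V(\rho)=\min_{\lambda\ge0,\,h_i}\Big\{\lambda\rho+\int\sup_y\Big[f(y)-\sum_i\big(h_i(y_i)-h_i(x_i)\big)-\lambda c(x,y)\Big]\bmu(dx)\Big\},
\end{equation}
where the $h_i$ range over all Borel functions that are finite almost everywhere.

For integrable $h_i$ the objectives in \eqref{eq:old} and \eqref{eq:new} agree. Without integrability, even weak duality is in doubt, because $\sum_i(h_i(y_i)-h_i(x_i))$ can equal $1$ almost surely under a plan that preserves every marginal. We rule this out by moving one coordinate at a time. The argument works whenever moving some coordinates is not much more expensive than moving all of them. Among powers of seminorms, this condition is necessary as well as sufficient for \eqref{eq:new}. For the other costs allowed by EKP we prove \eqref{eq:new}, for upper semicontinuous $f$, with one additional term. That term is less explicit, as it is itself a supremum over plans, but it depends only on the $h_i$ modulo integrable functions.

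We then determine the value $D(\rho)$ of \eqref{eq:old} when all integrable $h_i$ are admitted. Theorem~\ref{thm:gap} shows that
\[
D(\rho)=\sup_{0\le r\le\rho}\{V(r)+\lambda_0(\rho-r)\},
\]
where $\lambda_0$ is the growth rate of $f$ relative to $c$, modulo integrable functions. The theorem of EKP is contained in the case $\lambda_0=0$. For $f\ge0$ and symmetric separable costs, the new multipliers yield
\[
V(\rho)\le D(\rho)\le V(2\rho),
\]
and the second inequality can be an equality for all $\rho$ while the first is strict.

Section~\ref{ssec:lit} reviews earlier work. Section~\ref{sec:results} treats, in turn, the new duality, the dual with integrable multipliers, and the existence of worst-case distributions. Section~\ref{sec:examples} solves two examples and shows that the hypotheses on the cost and the lower bound on the loss are needed. Auxiliary results are in the appendix.

\subsection{Related literature}\label{ssec:lit}

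\subsubsection*{Model ambiguity}
Without marginal constraints, duality for transport balls needs no upper growth condition; see Blanchet and Murthy (2019), Gao and Kleywegt (2023) and Zhang, Yang and Gao (2022). Theorem~\ref{thm:main} is the counterpart for fixed marginals. We follow Zhang et al.\ in treating the radius by a one-dimensional Legendre transform. Our rate $\lambda_0$ and the existence criterion in Proposition~\ref{prop:exist} are modeled on the growth rate and the criterion of Gao and Kleywegt (2023).

\subsubsection*{Risk aggregation}
The dual \eqref{eq:old} is due to Gao and Kleywegt (2017). As reported by EKP, they assume $f\le C\,c(\cdot,y_0)$. Section~\ref{ssec:pareto} shows that, in the absence of moments, such a bound does not make \eqref{eq:old} exact. Fan, Park and Xu (2023) treat the different problem in which each marginal varies in its own ball. Sauldubois and Touzi (2024) and Sauldubois (2026) study first-order sensitivities and hedges under martingale and marginal constraints. Moameni and Temgoua (2026) prove dual attainment for two-marginal transport with finitely many bounded constraints and a cost dominated by integrable functions. We know of no earlier exact duality for the present problem without an upper growth condition.

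\subsubsection*{Non-integrable potentials}
Our starting point is the multi-marginal duality of Kellerer (1984). For two marginals, Beiglb\"ock and Schachermayer (2011) obtain non-integrable dual optimizers. Their cost has an integrable lower bound, which corresponds to the condition that we remove, so non-integrable potentials give attainment but do not change the value. Here they do change it. Constructing potentials as almost sure limits of convex combinations is an established method; see that paper and Beiglb\"ock, Nutz and Touzi (2017). Simons (1977) showed that the marginals determine the expectation of a sum of two random variables, when it exists, but not that of three. We use the first fact for weak duality. For counterexamples we use the explicit construction of Puccetti, Rigo, Wang and Wang (2019).

\section{Results}\label{sec:results}

\subsection{Duality}

Let $d\in\N\cup\{\infty\}$, $I:=\{i\in\N:i\le d\}$ and $I_n:=\{i\in I:i\le n\}$. Let $X=\prod_{i\in I}X_i$ be a product of Polish spaces. Fix a Borel probability measure $\bmu$ on $X$, and let $\Pi$ be the set of Borel probability measures with the same marginals $\bmu_i$. For finite $J\subseteq I$, let $T_J(x,y)$ be the point with coordinates $y_i$ for $i\in J$ and $x_i$ otherwise. We write $y\sim x$ if $x$ and $y$ differ in finitely many coordinates, which is always the case for $d<\infty$.

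The cost is a Borel function $c:X\times X\to[0,\infty]$ with $c(x,x)=0$ such that, for each finite $J$, the function $c(x,T_J(x,y))$ is bounded on compact subsets of $X\times X$. Every continuous real-valued cost vanishing on the diagonal qualifies. As usual, $d_c(\bmu,\mu)$ is the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $\bmu$ and $\mu$. Let $\cK$ be the set of plans $\pi$ with first marginal $\bmu$, second marginal in $\Pi$, and $\int c\,d\pi<\infty$.

Let $\cA$ be the set of functions
\[
a(x,y)=a_0(x)+\sum_{i\in I}a_i(y_i)\qquad\text{with}\quad\int a(x,x)\,\bmu(dx)<\infty,
\]
where all summands are Borel with values in $[0,\infty]$. These functions are integrable under every $\pi\in\cK$. The loss is a Borel function $f:X\to\R$. Our only standing assumption on it is the lower bound
\begin{itemize}
\item[(F)] There are $K\ge0$ and $a\in\cA$ with $f(y)\ge-Kc(x,y)-a(x,y)$ for all $x,y$.
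\end{itemize}
It holds if $f$ is bounded below, and under the assumptions of EKP. Part (a) of the theorem uses two more conditions.
\begin{itemize}
\item[(M)] There are $K\ge0$ and $a\in\cA$ with $c(x,T_J(x,y))\le Kc(x,y)+a(x,y)$ for all $x,y$ and all finite $J$.
\item[(T)] If $c(x,y)<\infty$, then $\limsup_nc(x,T_{I_n}(x,y))\le c(x,y)$ and $\liminf_nf(T_{I_n}(x,y))\ge f(y)$.
\end{itemize}
Condition (T) is automatic for $d<\infty$. Condition (M) holds for separable costs $\sum_ic_i(x_i,y_i)$ with $c_i\ge0$, for $\|x-y\|^p$ with any norm on a Euclidean space and any $p>0$, for increasing functions of the coordinate distances, and for costs dominated by an element of $\cA$.

A \emph{penalty} is a convex lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$ that is finite at some positive point. We set $\varphi^*(\lambda):=\sup_{r\ge0}\{\lambda r-\varphi(r)\}$ and
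\[
P_\varphi:=\sup_{\substack{\mu\in\Pi\\ d_c(\bmu,\mu)<\infty}}\Big\{\int f\,d\mu-\varphi(d_c(\bmu,\mu))\Big\},\qquad
L(\lambda):=\sup_{\pi\in\cK}\int\big[f(y)-\lambda c(x,y)\big]\,d\pi,
\]
where measures with infinite penalty are ignored. By (F), the integrals exist in $(-\infty,\infty]$. The constrained value $V(\rho)$, $\rho>0$, corresponds to $\varphi^*(\lambda)=\lambda\rho$ for $\lambda\ge0$.

Let $\cH$ be the set of families $h=(h_i)_{i\in I}$ of Borel functions $h_i:X_i\to(-\infty,\infty]$ that are finite $\bmu_i$-a.e. For $\bmu$-a.e.\ $x$ all $h_i(x_i)$ are finite. For these $x$ and $y\sim x$ put
\[
\Delta h(x,y):=\sum_{i\in I}\big(h_i(y_i)-h_i(x_i)\big),\qquad
G_{\lambda,h}(x):=\sup_{y\sim x}\big[f(y)-\Delta h(x,y)-\lambda c(x,y)\big].
\]
The sets $\{G_{\lambda,h}>t\}$ are analytic and $G_{\lambda,h}\ge f$, so $\int G_{\lambda,h}\,d\bmu$ exists in $(-\infty,\infty]$. Finally, for $d<\infty$ the \emph{drift} of $h$ is
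\[
\delta(h):=\sup_{\pi\in\cK}\int\Delta h\,d\pi\in[0,\infty],
\]
where an integral counts as $+\infty$ if the positive part is not integrable. Adding integrable functions to the $h_i$ does not change the drift. In particular, integrable multipliers have drift zero.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a penalty.
\begin{itemize}
\item[(a)] If \textup{(M)} and \textup{(T)} hold, then
\begin{equation}\label{eq:maina}
P_\varphi=\min_{\lambda\ge0,\,h\in\cH}\Big\{\varphi^*(\lambda)+\int G_{\lambda,h}\,d\bmu\Big\}.
\end{equation}
\item[(b)] If $d<\infty$, $f$ is upper semicontinuous and $c$ is lower semicontinuous, then, whether or not \textup{(M)} holds,
\[
P_\varphi=\min_{\lambda\ge0,\,h\in\cH}\Big\{\varphi^*(\lambda)+\int G_{\lambda,h}\,d\bmu+\delta(h)\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
1) \emph{Reduction to fixed $\lambda$.} Lemma~\ref{lem:scalar} gives $P_\varphi=\min_{\lambda\ge0}\{\varphi^*(\lambda)+L(\lambda)\}$. We therefore fix $\lambda\ge0$. We have to show that $L(\lambda)$ is the minimum over $\cH$ of $\int G_{\lambda,h}\,d\bmu$ in case (a), and of $\int G_{\lambda,h}\,d\bmu+\delta(h)$ in case (b).

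\medskip
2) \emph{Weak duality.} Let $G:=G_{\lambda,h}$ be integrable and let $\pi\in\cK$. In case (b), integrating $f(y)-\lambda c(x,y)\le G(x)+\Delta h(x,y)$ gives $L(\lambda)\le\int G\,d\bmu+\delta(h)$.

In case (a) we may use the same $K$ and $a$ in (F) and (M). The function $W(x,y):=Kc(x,y)+a(x,y)+a(x,x)$ is $\pi$-integrable. Since $a(x,T_J(x,y))\le a(x,y)+a(x,x)$, we have for all finite $J$
\begin{equation}\label{eq:hybrid}
f(T_J(x,y))-\lambda c(x,T_J(x,y))\ge-(K+1+\lambda)W(x,y).
\end{equation}
By the definition of $G$, the following holds $\pi$-a.s., with all terms finite:
\begin{equation}\label{eq:test}
f(T_J(x,y))-\lambda c(x,T_J(x,y))\le G(x)+\sum_{i\in J}\big(h_i(y_i)-h_i(x_i)\big).
\end{equation}
Taking $J=\{i\}$ shows that $h_i(y_i)-h_i(x_i)$ has an integrable lower bound. As $h_i(y_i)$ and $h_i(x_i)$ have the same law, Lemma~\ref{lem:simons} yields
\begin{equation}\label{eq:nodrift}
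h_i(y_i)-h_i(x_i)\in L^1(\pi)\qquad\text{and}\qquad\int\big(h_i(y_i)-h_i(x_i)\big)\,d\pi=0.
\end{equation}
Now integrate \eqref{eq:test} for $J=I_n$ and let $n\to\infty$. By (T), \eqref{eq:hybrid} and Fatou's lemma, $\int[f(y)-\lambda c(x,y)]\,d\pi\le\int G\,d\bmu$. Hence $L(\lambda)\le\int G\,d\bmu$.

If $L(\lambda)=\infty$, the proof is thus complete. From now on let $L(\lambda)<\infty$. The diagonal plan shows that $f\in L^1(\bmu)$ and $\ell:=L(\lambda)-\int f\,d\bmu\in[0,\infty)$. For $y\sim x$ put
\[
F(x,y):=f(y)-f(x)-\lambda c(x,y)\in\R.
\]

3) \emph{Limits of multipliers.} Suppose we are given Borel sets $B_i\subseteq X_i$ and $E\subseteq\prod_iB_i$ with $\bmu(E)=1$, and Borel functions $g^n:X\to[0,\infty)$ and $h_i^n:X_i\to\R$ such that
\begin{equation}\label{eq:approx}
\limsup_n\int g^n\,d\bmu\le\ell,\qquad\liminf_n\big[g^n(x)+\Delta h^n(x,y)\big]\ge F(x,y)
\end{equation}
for all $x\in E$ and $y\in\prod_iB_i$ with $y\sim x$. Two operations preserve \eqref{eq:approx}. One is adding a constant to each $h_i^n$. The other is passing to \emph{forward convex combinations}, that is, replacing $(g^n,h^n)$ by a convex combination of the pairs with index at least $n$. We claim that after such operations $g^n\to g$ and $h_i^n\to h_i$ almost everywhere, where
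\begin{equation}\label{eq:limit}
h\in\cH,\qquad\int g\,d\bmu\le\ell,\qquad G_{\lambda,h}\le f+g\quad\bmu\text{-a.e.}
\end{equation}

By Lemma~\ref{lem:ds} we may assume that $g^n\to g$ a.e., and Fatou's lemma gives $\int g\,d\bmu\le\ell$. Let $\Omega\subseteq E$ be a Borel set of full measure on which $g^n\to g<\infty$. Fix $x^0\in\Omega$ and normalize $h_i^n(x_i^0)=0$. For $x\in\Omega$, apply \eqref{eq:approx} to the pairs $(x^0,T_{\{i\}}(x^0,x))$ and $(x,T_{\{i\}}(x,x^0))$:
\[
\liminf_n\big[g^n(x^0)+h_i^n(x_i)\big]>-\infty,\qquad\liminf_n\big[g^n(x)-h_i^n(x_i)\big]>-\infty.
\]
Hence $M_i:=\sup_n|h_i^n|$ is finite $\bmu_i$-a.e. The families $(h_i^n/(1+M_i))_{i\in I}$ form a bounded sequence in the Hilbert space $\bigoplus_iL^2(2^{-i}\bmu_i)$. By weak compactness and Mazur's lemma, suitable forward convex combinations converge in norm, and along a subsequence almost everywhere. We pass to these combinations, which does not affect the convergence of $g^n$ on $\Omega$.

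Set $h_i(t):=\lim_nh_i^n(t)$ if $t\in B_i$ and the limit exists in $\R$, and $h_i(t):=\infty$ otherwise. Then $h\in\cH$. Let $x\in\Omega$ be such that all $h_i(x_i)$ are finite, and let $y\sim x$. If all $h_i(y_i)$ are finite, \eqref{eq:approx} gives $g(x)+\Delta h(x,y)\ge F(x,y)$. Otherwise $\Delta h(x,y)=\infty$ and the same inequality holds. This proves \eqref{eq:limit}.

\medskip
4) \emph{Proof of (a).} By Steps 2 and 3 it remains to construct a sequence satisfying \eqref{eq:approx}. Choose increasing compact sets $E_n\subseteq X$ with $0<\bmu(E_n)\to1$, on each of which $|f(x)|+a(x,x)$ is bounded. Let $B_{i,n}$ be the projection of $E_n$ to $X_i$. Let $\nu^n$ be the restriction of $\bmu$ to $E_n$, with marginals $\nu_i^n$. We identify $E_n\times\prod_{i\in I_n}B_{i,n}$ with the compact set
\[
\Gamma_n:=\{(x,y):\ x\in E_n,\ y_i\in B_{i,n}\text{ for }i\in I_n,\ y_i=x_i\text{ for }i\notin I_n\}.
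\]
The functions $c$ and $a$ are bounded on $\Gamma_n$. By (F), so is $F\wedge n$.

Let $\gamma$ be a measure on $\Gamma_n$ that couples $\nu^n$ and the $\nu_i^n$, $i\in I_n$. Leaving the mass of $\bmu$ outside $E_n$ in place extends $\gamma$ to a plan $\pi\in\cK$. Since $F$ vanishes on the diagonal, $\int F\wedge n\,d\gamma\le\int F\,d\pi\le\ell$. Theorem~\ref{thm:kellerer} therefore provides bounded Borel functions $u^n$ on $E_n$ and $h_i^n$ on $B_{i,n}$, $i\in I_n$, with
\[
u^n(x)+\sum_{i\in I_n}h_i^n(y_i)\ge F(x,y)\wedge n\ \text{ on }\Gamma_n,\qquad\int u^n\,d\nu^n+\sum_{i\in I_n}\int h_i^n\,d\nu_i^n\le\ell+\frac1n.
\]
Put $g^n(x):=u^n(x)+\sum_{i\in I_n}h_i^n(x_i)$ on $E_n$. Taking $y=x$ shows $g^n\ge0$. Extend $g^n$ and $h_i^n$ by zero, and set $h_i^n:=0$ for $i\notin I_n$. Then $\int g^n\,d\bmu\le\ell+1/n$, and $g^n+\Delta h^n\ge F\wedge n$ on $\Gamma_n$. With $E:=\bigcup_nE_n$ and $B_i:=\bigcup_nB_{i,n}$, each pair considered in \eqref{eq:approx} lies in $\Gamma_n$ for all large $n$. Hence \eqref{eq:approx} holds.

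\medskip
5) \emph{Proof of (b).} The function $f(y)\wedge n-(\lambda+1/n)c(x,y)$ is upper semicontinuous and bounded above. Its integral under a coupling of $\bmu,\bmu_1,\dots,\bmu_d$ is at most $L(\lambda)$ if the coupling lies in $\cK$, and is $-\infty$ otherwise. By Theorem~\ref{thm:kellerer} it has a majorant $u^n(x)+\sum_ih_i^n(y_i)$ with bounded continuous summands and total integral at most $L(\lambda)+1/n$. Put $g^n(x):=u^n(x)+\sum_ih_i^n(x_i)-f(x)\wedge n$. Then
\[
g^n(x)+\Delta h^n(x,y)\ge f(y)\wedge n-f(x)\wedge n-(\lambda+1/n)c(x,y).
\]
So $g^n\ge0$, and \eqref{eq:approx} holds with $E=X$ and $B_i=X_i$. Moreover, for every $\pi\in\cK$,
\[
g^n+\Delta h^n\ge-f^-(y)-f^+(x)-(\lambda+1)c(x,y)\in L^1(\pi),\qquad\int(g^n+\Delta h^n)\,d\pi=\int g^n\,d\bmu.
\]
Both properties survive the operations of Step 3, after which $g^n+\Delta h^n\to g+\Delta h$ holds $\pi$-a.s. Fatou's lemma gives $\int g\,d\bmu+\int\Delta h\,d\pi\le\ell$. Together with \eqref{eq:limit}, this shows $\int G_{\lambda,h}\,d\bmu+\delta(h)\le L(\lambda)$.
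\end{proof}

Although optimal multipliers need not be integrable, they can inherit regularity from the data.

\begin{corollary}
Let $d<\infty$ and $c(x,y)=\sum_im_i(x_i,y_i)$ for compatible metrics $m_i$. If $f\in L^1(\bmu)$ and $|f(x)-f(y)|\le Cc(x,y)$, then \eqref{eq:maina} has a minimizer $(\lambda,h)$ in which every $h_i$ is real-valued and $(C+\lambda)$-Lipschitz.
\end{corollary}

\begin{proof}
Conditions (F) and (M) hold, and we may assume $P_\varphi<\infty$. Let $(\lambda,h)$ be a minimizer. The function $u(x):=G_{\lambda,h}(x)-\sum_ih_i(x_i)$ is defined and finite on a set $\Omega$ of full measure. Put
\[
\tilde h_1(t):=\sup\Big\{f(y)-\lambda c(x,y)-u(x)-\sum_{i\ge2}h_i(y_i):\ x\in\Omega,\ y_1=t\Big\}.
\]
This is a supremum of $(C+\lambda)$-Lipschitz functions, and $-\infty<\tilde h_1\le h_1$. So $\tilde h_1$ is real-valued and Lipschitz. For $\tilde h:=(\tilde h_1,h_2,\dots,h_d)$ and $x\in\Omega$ we get $G_{\lambda,\tilde h}(x)\le u(x)+\sum_i\tilde h_i(x_i)\le G_{\lambda,h}(x)$. Repeat this for the other coordinates.
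\end{proof}

\subsection{Integrable multipliers}

For the rest of Section~\ref{sec:results}, let $d<\infty$, let $f$ be upper semicontinuous and let $c$ be lower semicontinuous. We do not assume (M). Let $D_\varphi$ be the infimum of $\varphi^*(\lambda)+\int G_{\lambda,h}\,d\bmu$ over all $\lambda\ge0$ and all $h\in\cH$ with $h_i\in L^1(\bmu_i)$. For the ball of radius $\rho$ we write $D(\rho)$; this is the value of \eqref{eq:old} with integrable $h_i$. Define
\[
\Lambda:=\{\lambda\ge0:\ \text{there is }a\in\cA\text{ with }f(y)\le\lambda c(x,y)+a(x,y)\text{ for all }x,y\},
\]
\[
\lambda_0:=\inf\Lambda,\qquad\lambda_*:=\inf\{\lambda\ge0:L(\lambda)<\infty\},
\]
with $\inf\emptyset=\infty$. Integration shows $\lambda_*\le\lambda_0$.

\begin{theorem}\label{thm:gap}
If $\lambda_0=\infty$, then $D_\varphi=\infty$. If $\varphi^*$ is finite at some point of $(\lambda_0,\infty)$, then
\begin{equation}\label{eq:gap}
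D_\varphi=\inf_{\lambda\ge\lambda_0}\{\varphi^*(\lambda)+L(\lambda)\}.
\end{equation}
In particular, for $\lambda_0<\infty$ and $\rho>0$,
\begin{equation}\label{eq:gapball}
D(\rho)=\sup_{0\le r\le\rho}\{V(r)+\lambda_0(\rho-r)\},
\end{equation}
and $D(\rho)=V(\rho)$ if and only if the left derivative of $V$ at $\rho$ is at least $\lambda_0$.
\end{theorem}

\begin{proof}
1) Suppose that the $h_i$ and $G_{\lambda,h}$ are integrable. Choose an integrable Borel function $g\ge|G_{\lambda,h}|$ that is infinite where $G_{\lambda,h}$ is undefined. Then
\[
f(y)\le\lambda c(x,y)+g(x)+\sum_i|h_i(x_i)|+\sum_i|h_i(y_i)|,
\]
so $\lambda\in\Lambda$. Since $\delta(h)=0$, weak duality gives $\int G_{\lambda,h}\,d\bmu\ge L(\lambda)$. This proves the first assertion and ``$\ge$'' in \eqref{eq:gap}.

2) Let $\lambda>\lambda_0$ and $\varepsilon>0$. Choose $\lambda'\in\Lambda$ with $\lambda'<\lambda$ and a corresponding $a\in\cA$. Then
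\[
R(x,y):=f(y)-\lambda c(x,y)-a(x,y)\le-(\lambda-\lambda')c(x,y)\le0.
\]
The factors of $X\times X_1\times\dots\times X_d$ admit finer Polish topologies, with the same Borel sets, for which $a_0,a_1,\dots,a_d$ are continuous maps into $[0,\infty]$ (Kechris, 1995, Theorem 13.11). For these topologies $R$ is upper semicontinuous. It has integral $-\infty$ under every coupling of infinite cost. Theorem~\ref{thm:kellerer} thus gives a majorant $u_0(x)+\sum_iu_i(y_i)$ of $R$ with bounded summands and total integral at most $L(\lambda)-\int a(x,x)\,d\bmu+\varepsilon$.

The functions $h_i:=a_i+u_i$ are integrable, and $G_{\lambda,h}(x)\le a_0(x)+u_0(x)+\sum_ih_i(x_i)$ a.e. Hence $\int G_{\lambda,h}\,d\bmu\le L(\lambda)+\varepsilon$. This shows $D_\varphi\le\inf_{\lambda>\lambda_0}\{\varphi^*(\lambda)+L(\lambda)\}$. Including $\lambda_0$ does not lower this infimum, since $L$ is nonincreasing and $\varphi^*$ is continuous at $\lambda_0$.

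3) Apply Lemma~\ref{lem:scalar} to the penalty that equals $\lambda_0r$ on $[0,\rho]$ and $\infty$ elsewhere. Its conjugate is $\rho(\lambda-\lambda_0)^+$, so
\[
\sup_{0\le r\le\rho}\{V(r)-\lambda_0r\}=\min_{\lambda\ge\lambda_0}\{\rho(\lambda-\lambda_0)+L(\lambda)\}=D(\rho)-\lambda_0\rho.
\]
This is \eqref{eq:gapball}. The last assertion follows because $V$ is finite and concave.
\end{proof}

We next use the multipliers of Theorem~\ref{thm:main} to bound $\lambda_0$. For an integrable Borel function $g:X\to[0,\infty]$, let $g^{(i)}(t)$ be its mean under the conditional law of $\bmu$ given $x_i=t$. We set $g^{(i)}(t):=\infty$ on the null set where this law is not carried by $\{x_i=t\}$. Then $g^{(i)}\in L^1(\bmu_i)$, and
\begin{equation}\label{eq:select}
\text{if }g^{(i)}(t)<\infty,\text{ there is }x\in X\text{ with }x_i=t\text{ and }g(x)\le g^{(i)}(t).
\end{equation}

\begin{proposition}\label{prop:two}
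Let $f\ge0$. Suppose there are $M>0$ and functions $c_i:X_i\times X_i\to[0,\infty)$ such that, for all $i$, $x$ and $y$,
\[
c(x,T_{\{i\}}(x,y))\le c_i(x_i,y_i),\qquad\sum_jc_j(y_j,x_j)\le Mc(x,y).
\]
Then $\lambda_0\le(1+M)\lambda_*$, and $V(\rho)\le D(\rho)\le V((1+M)\rho)$ for all $\rho>0$. Moreover, $V(\rho)$ is finite if and only if $\Lambda\ne\emptyset$.
\end{proposition}

One can take $M=1$ for symmetric separable costs, and for $\|x-y\|_2^p$ with $p\ge2$.

\begin{proof}
Let $L(\lambda)<\infty$. The proof of Theorem~\ref{thm:main} gives $h\in\cH$ for which $G_{\lambda,h}$ is integrable. Choose an integrable Borel function $g\ge G_{\lambda,h}\ge0$ that is infinite where $G_{\lambda,h}$ is undefined. Fix $x$ and $y$ with $g(x)+\sum_ig^{(i)}(y_i)<\infty$. For each $i$, \eqref{eq:select} provides $z$ with $z_i=y_i$ and $g(z)\le g^{(i)}(y_i)$. Test $G_{\lambda,h}(z)$ with the point $T_{\{i\}}(z,x)$. As $f\ge0$, this gives
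\[
h_i(y_i)-h_i(x_i)\le g^{(i)}(y_i)+\lambda c_i(y_i,x_i).
\]
Consequently
\[
f(y)\le g(x)+\Delta h(x,y)+\lambda c(x,y)\le(1+M)\lambda c(x,y)+g(x)+\sum_ig^{(i)}(y_i).
\]
For all other $x$ and $y$ the right-hand side is infinite. Hence $(1+M)\lambda\in\Lambda$. By \eqref{eq:gap} and the monotonicity of $L$, we get $D(\rho)\le\lambda(1+M)\rho+L(\lambda)$. Lemma~\ref{lem:scalar} shows that the infimum over $\lambda$ is $V((1+M)\rho)$. It also shows that $V(\rho)$ is finite exactly when $\lambda_*$ is.
\end{proof}

For the $\ell^1$ cost we can decide which marginals admit a gap. Whenever they do, the bound $V(2\rho)$ is reached.

\begin{theorem}\label{thm:tails}
Let $d\ge2$, $X=\R^d$ and $c(x,y)=\|x-y\|_1$. Fix the marginals and put $Q_i(r):=\bmu_i(\{t:|t|>r\})$.
\begin{itemize}
\item[(a)] Suppose $\int_0^\infty Q_i\wedge Q_j\,dr<\infty$ for all $i\ne j$. Then $D(\rho)=V(\rho)$ for every reference measure with these marginals, every upper semicontinuous $f\ge0$ and every $\rho>0$.
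\item[(b)] Suppose $\int_0^\infty Q_i\wedge Q_j\,dr=\infty$ for some $i\ne j$, and let $f(y)=|y_i|\wedge|y_j|$. Then $f$ is integrable under some reference measure with these marginals. For every such $\bmu$ and every $\rho>0$,
\[
V(\rho)=\int f\,d\bmu+\frac\rho2,\qquad D(\rho)=\int f\,d\bmu+\rho=V(2\rho).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume $V(\rho)<\infty$. By Proposition~\ref{prop:two}, $f(y)\le\lambda c(x,y)+a(x,y)$ for some $\lambda\ge0$ and $a\in\cA$. By Theorem~\ref{thm:gap} it suffices to show that $0\in\Lambda$.

Let $b_i(t)$ be the Lebesgue measure of the set of $r\in[0,|t|]$ with $Q_i(r)\le\max_{j\ne i}Q_j(r)$. Fubini's theorem gives $\int b_i\,d\bmu_i\le\sum_{j\ne i}\int_0^\infty Q_i\wedge Q_j\,dr<\infty$. For $i\ne j$, every $r$ satisfies the defining inequality for $i$ or for $j$. Hence
\[
|x_i|\wedge|x_j|\le b(x):=\sum_kb_k(x_k)\qquad\text{for all $x$ and all }i\ne j.
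\]
Put $g:=a_0+b$ and fix $x^0$ with $a_0(x^0)<\infty$. Given $y$, choose $i$ such that $|y_i|$ is maximal. If $g^{(i)}(y_i)<\infty$, choose $x$ with $x_i=y_i$ as in \eqref{eq:select}. If $|x_i|$ is maximal among the coordinates of $x$, then $c(x,y)\le d\,(b(x)+b(y))$. Otherwise $|y_i|=|x_i|\le b(x)$, and then $c(x^0,y)\le\|x^0\|_1+d\,b(x)$. We use the bound on $f$ at $(x,y)$ in the first case and at $(x^0,y)$ in the second. For a constant $C$ and all $y$, this yields
\[
f(y)\le C\Big(1+\sum_k\big(g^{(k)}+b_k+a_k\big)(y_k)\Big).
\]
Thus $0\in\Lambda$.

(b) Let $i=1$ and $j=2$. If $|x_1|$ and $|x_2|$ are coupled countermonotonically, then $f$ is almost surely bounded by the larger of their medians. This proves the first assertion. Now let $f\in L^1(\bmu)$. Since $f(y)\le f(x)+c(x,y)$, we have $1\in\Lambda$.

Suppose that some $\lambda<1$ belongs to $\Lambda$, with corresponding $a\in\cA$, and put $g(x):=f(x)+a(x,x)$. We claim that
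\begin{equation}\label{eq:mindom}
(1-\lambda)f(y)\le g^{(1)}(y_1)+a_2(y_2)\qquad\text{whenever }|y_2|\le|y_1|.
\end{equation}
If the right-hand side is finite, choose $x$ with $x_1=y_1$ as in \eqref{eq:select}. If $|x_2|>|x_1|$, then $f(y)\le|x_1|=f(x)$, which suffices. Otherwise $z:=T_{\{2\}}(x,y)$ satisfies $f(z)=f(y)$ and $c(x,z)\le|x_2|+|y_2|=f(x)+f(y)$. Then $f(y)\le\lambda(f(x)+f(y))+a(x,x)+a_2(y_2)$, which again gives \eqref{eq:mindom}.

By \eqref{eq:mindom} and its symmetric counterpart, $f$ is integrable under every $\mu\in\Pi$. But coupling $|y_1|$ and $|y_2|$ comonotonically gives $\int f\,d\mu=\int_0^\infty Q_1\wedge Q_2\,dr=\infty$. This contradiction shows $\lambda_0=1$. By Proposition~\ref{prop:two}, $L(\lambda)=\infty$ for $\lambda<1/2$.

Finally take $h_1(t)=h_2(t)=|t|/2$ and $h_k=0$ for $k>2$. The function $f(y)-\sum_kh_k(y_k)=-\frac12\big||y_1|-|y_2|\big|$ is $\frac12$-Lipschitz, so $G_{\lambda,h}=f$ for $\lambda\ge1/2$. As (M) holds, weak duality and the diagonal plan give $L(\lambda)=\int f\,d\bmu$ for these $\lambda$. The two formulas follow from Lemma~\ref{lem:scalar} and \eqref{eq:gap}.
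\end{proof}

\subsection{Worst-case distributions}

Without an upper growth condition, $\int f\,d\mu$ need not be upper semicontinuous in $\mu$. The multipliers provide a substitute. Put $\lambda_1:=\lambda_*$ if (M) holds, and $\lambda_1:=\lambda_0$ otherwise.

\begin{proposition}\label{prop:exist}
The supremum defining $P_\varphi$ is attained in each of the following cases:
\begin{itemize}
\item[(i)] $\lambda_1=0$ and $\varphi$ is not identically zero;
\item[(ii)] $P_\varphi=\varphi^*(\lambda)+L(\lambda)<\infty$ for some $\lambda>\lambda_1$.
\end{itemize}
Moreover, if $\lambda_1<\infty$, then $V(0)=\inf_{\rho>0}V(\rho)$.
\end{proposition}

\begin{proof}
1) Let $\lambda'>\lambda_1$. We show that $\pi\mapsto\int[f(y)-\lambda'c(x,y)]\,d\pi$ is weakly upper semicontinuous on $\cK$. There is $h\in\cH$ such that $G_{\lambda',h}$ is integrable and $\int\Delta h\,d\pi=0$ for all $\pi\in\cK$. Under (M) this follows from the proof of Theorem~\ref{thm:main}, in particular \eqref{eq:nodrift}. Otherwise it follows from Step 2 of the proof of Theorem~\ref{thm:gap}. It thus suffices to show that $\int s\,d\pi$ is lower semicontinuous, where
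\[
s(x,y):=G_{\lambda',h}(x)+\Delta h(x,y)+\lambda'c(x,y)-f(y)\ge0.
\]
Let $\varepsilon,N>0$. Apply Lusin's theorem to $G_{\lambda',h}(x)-\sum_ih_i(x_i)$ and to each $h_i$. Since the marginals are fixed, we obtain a compact product set $Q$ on which $s$ is lower semicontinuous, with $\pi(Q^c)\le\varepsilon$ for all $\pi\in\cK$. The function that equals $s\wedge N$ on $Q$ and $N$ elsewhere is lower semicontinuous. So $\pi_n\to\pi$ in $\cK$ implies $\int s\wedge N\,d\pi\le\liminf_n\int s\,d\pi_n+N\varepsilon$. Let $\varepsilon\to0$ and then $N\to\infty$.

2) In case (i), $\varphi$ grows at least linearly, so we can fix $\lambda>0$ with $\varphi^*(\lambda)<\infty$. In both cases let $\lambda_1<\lambda'<\lambda$. Take a maximizing sequence $\mu_n$ for $P_\varphi$ and optimal plans $\pi_n$ from $\bmu$ to $\mu_n$. Write $m_n:=\int f\,d\mu_n$ and $r_n:=\int c\,d\pi_n$. Then
\[
m_n\le L(\lambda')+\lambda'r_n,\qquad m_n-\varphi(r_n)\le L(\lambda')+\varphi^*(\lambda)-(\lambda-\lambda')r_n,
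\]
so both sequences are bounded. By tightness we may assume $m_n\to m$, $r_n\to r$ and $\pi_n\to\pi$. Lower semicontinuity gives $r':=\int c\,d\pi\le r$ and $m-\varphi(r)\ge P_\varphi$. Step 1 yields
\begin{equation}\label{eq:usc}
m':=\int f(y)\,d\pi\ge m-\lambda'(r-r').
\end{equation}
In case (i), letting $\lambda'\to0$ gives $m'\ge m$. In case (ii),
\[
m-\lambda r\ge P_\varphi-\varphi^*(\lambda)=L(\lambda)\ge m'-\lambda r'\ge m-\lambda r+(\lambda-\lambda')(r-r').
\]
Hence $r'=r$, and again $m'\ge m$. As $\varphi$ is nondecreasing, the second marginal of $\pi$ is a maximizer.

For the last assertion choose $\pi_n\in\cK$ with $r_n\to0$ and $m_n\to\inf_{\rho>0}V(\rho)$, and apply \eqref{eq:usc} with $r=r'=0$.
\end{proof}

\begin{remark}
These results contain Theorem~1 of EKP. Under their assumptions one can take $a(x,y)=C\sum_i\kappa_i(y_i)$, so $\lambda_0=0$. Their penalties tend to infinity, so \eqref{eq:gap} gives $D_\varphi=P_\varphi$. No change of topology is needed in its proof, and the multipliers $h_i=C\kappa_i+u_i$ are continuous with $h_i/\kappa_i$ bounded. Proposition~\ref{prop:exist} supplies the maximizer. Its last assertion covers the ball of radius zero, by taking the infimum over $\rho>0$ on both sides. Neither compact sublevel sets nor Euclidean spaces are needed.
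\end{remark}

\section{Examples}\label{sec:examples}

The first two examples show that non-integrable multipliers are needed in simple risk models. The last two concern the hypotheses of Theorem~\ref{thm:main}.

\subsection{The smaller of two independent Pareto risks}\label{ssec:pareto}

Let $X=\R^2$, $c(x,y)=\|x-y\|_1$ and $f(y)=|y_1|\wedge|y_2|$. Under $\bmu$, let the two risks be independent with survival function $1/r$ for $r\ge1$. Then $\int f\,d\bmu=2$, and Theorem~\ref{thm:tails} gives
\[
V(\rho)=2+\rho/2,\qquad D(\rho)=2+\rho.
\]
The minimum in \eqref{eq:new} is attained at $\lambda=1/2$ and $h_1(t)=h_2(t)=|t|/2$. The loss is Lipschitz and satisfies $f\le c(\cdot,0)$. Nevertheless, no integrable multipliers improve on the choice $\lambda=1$, $h=0$, which ignores the marginal constraints.

\subsection{Double defaults in an infinite portfolio}

Let $X=\{0,1\}^{\N}$ and $c(x,y)=\sum_i|x_i-y_i|$. Under $\bmu$, let the coordinates be independent, and let each of $x_{2k-1}$ and $x_{2k}$ equal $1$ with probability $q_k:=1/(k+1)$. The loss $f(y):=\sum_ky_{2k-1}y_{2k}$ counts the joint defaults of a borrower and its guarantor; we set $f:=0$ where the series diverges. Conditions (F), (M) and (T) hold, and we claim that
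\[
V(\rho)=\sum_kq_k^2+\rho/2.
\]
For $\lambda=1/2$ and $h_i(t)=t/2$, the identity $st-(s+t)/2=-|s-t|/2$ on $\{0,1\}^2$ gives $G_{\lambda,h}=f$ a.e. This proves ``$\le$''. Conversely, for finitely many $k$, flip $x_{2k}$ with probability $p_k$ whenever $x_{2k}\ne x_{2k-1}$. This preserves the marginals, costs $2\sum_kp_kq_k(1-q_k)$, and raises the expected loss by half of that amount. As $\sum_kq_k(1-q_k)=\infty$, any budget can be spent in this way.

Summable multipliers again lose the factor two. Suppose $\sum_i\int|h_i|\,d\bmu_i<\infty$ and $\lambda<1$, and put $\beta_k:=h_{2k}(1)-h_{2k}(0)$. Then $\sum_kq_k|\beta_k|<\infty$, so the $q_k$ with $\beta_k<(1-\lambda)/2$ have infinite sum. By the Borel--Cantelli lemma, almost surely infinitely many of these pairs are in state $(1,0)$. Moving such a pair to $(1,1)$ adds more than $(1-\lambda)/2$ to the bracket defining $G_{\lambda,h}$, so $G_{\lambda,h}=\infty$ a.e. Hence no summable multipliers give a bound below $\sum_kq_k^2+\rho$.

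\subsection{Three risks with a constant sum}\label{ssec:three}

The following variables are taken from Puccetti et al.\ (2019). Let $U=2^k$ with probability $2^{-k-1}$, $k\ge0$. According to an independent fair coin, let $(U',U'')$ be $(2U,1)$ or $(1,2U)$. Then $U$, $U'$ and $U''$ have the same law, but $U'+U''=2U+1$. The vectors
\[
\xi:=(U,U,-2U),\qquad\eta:=(U',U'',-2U)
\]
thus have the same marginals, while $S(y):=y_1+y_2+y_3$ satisfies $S(\xi)=0$ and $S(\eta)=1$. Let $\bmu$ be the law of $\xi$ on $\R^3$.

\emph{Condition \textup{(F)} cannot be weakened to $f\in L^1(\bmu)$.} Take $c=0$, so that (M) holds, and $f=S$. For $\lambda=0$ and $h_i(t)=t$, the objective in \eqref{eq:maina} is $0$. However, the law of $\eta$ is feasible and has expected loss $1$.

\emph{The drift cannot be avoided by admitting only multipliers with $\delta(h)=0$.} Take $c(x,y)=|S(x)-S(y)|$ and $f=S^+$. We first show that $\int S(y)\,d\pi\le1$ for all $\pi\in\cK$. The function $y_1\wedge2^n+y_2\wedge2^n-|y_3|\wedge2^n$ is $\pi$-a.s.\ bounded below by $S(y)\wedge0\in L^1(\pi)$, and it converges $\pi$-a.s.\ to $S(y)$. For $n\ge1$ its integral is $1$, because $\E[U\wedge2^n]=1+n/2$. Fatou's lemma gives the bound. Hence $h_i(t)=t/2$ has drift $1/2$. Since $G_{1/2,h}=0$ a.e., Theorem~\ref{thm:main}(b) yields $V(\rho)\le(\rho+1)/2$.

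Now let $\lambda<1$ and let $h\in\cH$ be such that $G_{\lambda,h}$ is integrable. Put $u_k:=h_1(2^k)+h_2(2^k)-h_1(1)-h_2(1)$. Testing $G_{\lambda,h}$ at the atom $(1,1,-2)$ with $y=(2^k,2^k,-2)$ gives $u_k\ge(1-\lambda)2^{k+1}-C$ for a constant $C$. The law of $(\xi,\eta)$ lies in $\cK$, and $\Delta h(\xi,\eta)\ge-G_{\lambda,h}(\xi)$. Therefore
\[
\delta(h)\ge\E[\Delta h(\xi,\eta)]=\sum_{k\ge0}2^{-k-1}\big(\tfrac12u_{k+1}-u_k\big)=\lim_{n\to\infty}2^{-n-1}u_n\ge1-\lambda>0.
\]
Multipliers without drift thus require $\lambda\ge1$ and give no bound below $\rho$. For $\rho>1$ this exceeds $V(\rho)$.

\subsection{Costs given by a seminorm}\label{ssec:semi}

Seminorms arise when only some linear risk factors are penalized. In this class, Theorem~\ref{thm:main}(a) covers all costs for which its conclusion holds in general.

\begin{proposition}\label{prop:semi}
Let $X=\R^d$ and $c(x,y)=\|x-y\|^p$ for a seminorm and $p\ge1$. If the null space of the seminorm is spanned by coordinate vectors, then \textup{(M)} holds for every $\bmu$. Otherwise there are a reference measure and an indicator function $f$ of a closed set for which \eqref{eq:new} fails at $\rho=1$.
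\end{proposition}

The proof is given in Appendix~\ref{app:semi}.

\appendix
\section{Appendix}

\subsection{Results from the literature}

\begin{theorem}[Kellerer, 1984]\label{thm:kellerer}
Let $\nu_0,\dots,\nu_n$ be finite Borel measures of equal mass on Polish spaces $Z_0,\dots,Z_n$, and let $R$ be a bounded Borel function on their product. Then the supremum of $\int R\,d\gamma$ over all couplings $\gamma$ equals the infimum of $\sum_j\int u_j\,d\nu_j$ over all bounded Borel functions $u_j$ with $\sum_ju_j(z_j)\ge R(z)$ for all $z$. If instead $R$ is upper semicontinuous and bounded above, with $-\infty$ allowed as a value, the same holds with bounded continuous $u_j$.
\end{theorem}

The theorem is often stated with integrable $u_j$. To obtain bounded ones, assume $R\ge0$, make all $u_j$ nonnegative by adding constants that sum to zero, and truncate at $\sup R$. For the second part, choose bounded Lipschitz functions $R_k\downarrow R$. Their optimal values decrease to that of $R$, because the set of couplings is compact. For each $R_k$, replacing the $u_j$ in turn by the smallest admissible function makes them bounded and Lipschitz.

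\begin{lemma}[Delbaen and Schachermayer, 1994, Lemma A1.1]\label{lem:ds}
For every sequence of $[0,\infty)$-valued random variables $g^n$ there are $\tilde g^n\in\operatorname{conv}(g^n,g^{n+1},\dots)$ that converge almost surely to a $[0,\infty]$-valued random variable.
\end{lemma}

\begin{lemma}[Simons, 1977]\label{lem:simons}
Let $Y$ and $Y'$ be real random variables with the same law. If $\E[(Y'-Y)^-]<\infty$, then $Y'-Y$ is integrable with mean zero.
\end{lemma}

\begin{proof}
Let $\tau_n$ be the projection of $\R$ onto $[-n,n]$. The variable $Z_n:=\tau_n(Y')-\tau_n(Y)$ has mean zero, and $Z_n^\pm\uparrow(Y'-Y)^\pm$. Monotone convergence gives $\E[(Y'-Y)^+]=\E[(Y'-Y)^-]$.
\end{proof}

\subsection{Duality in the radius}

\begin{lemma}\label{lem:scalar}
The function $V$ is concave and nondecreasing on $[0,\infty)$, and for every penalty $\varphi$,
\[
P_\varphi=\sup_{r:\,\varphi(r)<\infty}\{V(r)-\varphi(r)\}=\min_{\lambda\ge0}\{\varphi^*(\lambda)+L(\lambda)\}.
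\]
\end{lemma}

\begin{proof}
Mixing plans shows that $d_c(\bmu,\cdot)$ is convex, so $V$ is concave. It is nondecreasing and bounded below by $\int f\,d\bmu>-\infty$. The first equality holds because $\varphi$ is nondecreasing. In the same way, $L(\lambda)=\sup_{r\ge0}\{V(r)-\lambda r\}$, which gives ``$\le$'' in the second equality.

If $P_\varphi<\infty$, then $V$ is finite at a positive point, and hence on $[0,\infty)$. The domains of $V$ and $\varphi$ then have a common interior point. Fenchel's duality theorem (Rockafellar, 1970, Theorem 31.1) provides $\lambda\in\R$ with $P_\varphi=\varphi^*(\lambda)+\sup_{r\ge0}\{V(r)-\lambda r\}$. The last supremum is infinite for $\lambda<0$, so $\lambda\ge0$.
\end{proof}

\subsection{Proof for Section~\ref{ssec:semi}}\label{app:semi}

\begin{proof}[Proof of Proposition~\ref{prop:semi}]
Let $N$ be the null space. If $N$ is spanned by coordinate vectors, the seminorm is a norm in the remaining coordinates. Coordinate projections are then bounded, which gives (M) with $a=0$.

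Otherwise there are $v\in N$ and an index $i$ with $v_i\ne0$ and $e_i\notin N$. Scale $v$ so that $w:=v_ie_i$ has $\|w\|=1$. With the variables of Section~\ref{ssec:three}, put
\[
\xi:=Uw-U(v-w),\qquad\eta:=U''w-U'(v-w),
\]
and let $\bmu$ be the law of $\xi$. The vectors $w$ and $v-w$ have disjoint supports, so $\xi$ and $\eta$ have the same marginals. Modulo $N$ we have $\xi=2Uw$ and $\eta=(2U+1)w$, so $c(\xi,\eta)=1$. By the Hahn--Banach theorem there is a linear functional $\psi$ with $|\psi|\le\|\cdot\|$ and $\psi(w)=1$. Let $f$ be the indicator of the set where $\psi$ takes one of the values $2^{j+1}+1$, $j\ge0$. Then $f(\eta)=1$, and hence $V(1)=1$.

For $0<\theta\le1/3$ take $\lambda=1-\theta$ and $h_j(t)=\theta\psi(e_j)t$. Let $\psi(x)=2^{k+1}$ and $s:=\psi(y-x)$. The bracket defining $G_{\lambda,h}(x)$ is at most $f(y)-\theta s-(1-\theta)|s|^p$. If $f(y)=0$, this is at most $\varepsilon_\theta:=\sup_{t\ge0}\{\theta t-(1-\theta)t^p\}$, and $\varepsilon_\theta=o(\theta)$ as $\theta\to0$. If $f(y)=1$, then $s$ is an odd integer, and the expression is nonpositive for $s\ge1$ and for $s\le-3$. For $s=-1$ it equals $2\theta$. This last case requires $k=1$, which has probability $1/4$. The objective in \eqref{eq:new} is therefore at most $1-\theta/2+\varepsilon_\theta$, which is less than $V(1)$ for small $\theta$.
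\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Beiglb\"ock, M., Nutz, M., \& Touzi, N. (2017). Complete duality for martingale optimal transport on the line. \emph{Annals of Probability, 45}, 3038--3074.
\item Beiglb\"ock, M., \& Schachermayer, W. (2011). Duality for Borel measurable cost functions. \emph{Transactions of the American Mathematical Society, 363}, 4203--4224.
\item Blanchet, J., \& Murthy, K. (2019). Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research, 44}, 565--600.
\item Delbaen, F., \& Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. \emph{Mathematische Annalen, 300}, 463--520.
\item Eckstein, S., Kupper, M., \& Pohl, M. (2020). Robust risk aggregation with neural networks. \emph{Mathematical Finance, 30}, 1229--1272. arXiv:1811.00304.
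\item Fan, Y., Park, H., \& Xu, G. (2023). Quantifying distributional model risk in marginal problems via optimal transport. arXiv:2307.00779.
\item Gao, R., \& Kleywegt, A. J. (2017). Data-driven robust optimization with known marginal distributions. Working paper.
\item Gao, R., \& Kleywegt, A. J. (2023). Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research, 48}, 603--655.
\item Kechris, A. S. (1995). \emph{Classical descriptive set theory}. Springer.
\item Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 67}, 399--432.
\item Moameni, A., \& Temgoua, R. Y. (2026). Uniqueness and dual attainment for constrained Monge--Kantorovich problems. arXiv:2612.49579.
\item Ne\v{s}lehov\'a, J., Embrechts, P., \& Chavez-Demoulin, V. (2006). Infinite mean models and the LDA for operational risk. \emph{Journal of Operational Risk, 1}, 3--25.
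\item Puccetti, G., Rigo, P., Wang, B., \& Wang, R. (2019). Centers of probability measures without the mean. \emph{Journal of Theoretical Probability, 32}, 1482--1501.
\item Rockafellar, R. T. (1970). \emph{Convex analysis}. Princeton University Press.
\item Sauldubois, N. (2026). Model risk static-hedging: A constrained distributionally robust optimization approach. arXiv:2601.20139.
\item Sauldubois, N., \& Touzi, N. (2024). First order martingale model risk and semi-static hedging. arXiv:2410.06906.
\item Simons, G. (1977). An unexpected expectation. \emph{Annals of Probability, 5}, 157--158.
\item Zhang, L., Yang, J., \& Gao, R. (2022). A simple and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.
\end{list}

\end{document}
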